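# Moving the poles: functions on the sphere of finite rank about two axes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank of a function on the unit sphere is measured in longitude-latitude coordinates, so it depends on where the poles are placed. We determine all continuous functions that have finite rank about two different axes. The great circles shared by the two coordinate grids cut the sphere into hemispheres or octants. On each piece, such a function is a finite sum of polynomials times complex powers and logarithms of the linear forms defining those circles. In particular, a $C^\infty$ function of finite rank about two axes is band-limited, and so is a continuous function of finite rank about three axes in general position. We also show that a band-limited function of degree $N$ has rank between $N+1$ and $2N+1$ about almost every axis. An asymptotic version of these bounds holds for the numerical rank of an entire function about most axes.

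**Key words.** low rank approximation, double Fourier sphere method, spherical harmonics, functional equations

**AMS subject classifications.** 65D05, 39B22, 41A63

## 1. Introduction

Low rank approximation gives an efficient way to compute with functions on the sphere. Townsend, Wilber, and Wright [15] write a function in longitude-latitude coordinates $(\lambda,\theta)$, extend it by the double Fourier sphere (DFS) method, and use Gaussian elimination (GE) to approximate it by a sum of $K$ products $c_j(\theta)r_j(\lambda)$. Evaluation, integration, and differentiation then have a cost proportional to $K$. They prove that GE recovers a function of finite rank exactly, and observe that this applies to every band-limited function, that is, to every polynomial in $x,y,z$.

A sphere has no preferred poles, however, and the rank depends on them. Polynomials have finite rank wherever the poles are placed, while $e^z$ has rank one because it is aligned with the grid. How much of the low rank structure survives when the poles are moved?

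In this paper we answer this question completely for exact rank, and asymptotically for the numerical rank of entire functions.

1. We list all continuous functions of finite rank about two given axes, with no restriction on the ranks or on the angle between the axes (Theorem 4.4).
2. The only $C^\infty$ functions on the list are polynomials. Thus, for a smooth function that is not band-limited, there is at most one axis for which GE terminates in exact arithmetic. We also determine which sets of axes force a continuous function of finite rank about each to be a polynomial (Corollary 4.5).
3. About almost every axis, the rank of a polynomial exceeds its degree (Theorem 5.1). For an entire function and most axes, the numerical rank is asymptotically between one and two times the numerical degree, up to an arbitrarily small change in the exponent of the tolerance (Theorem 5.2).

To our knowledge the question has not been studied before. The closest earlier work is the following.

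- **Convergence of the approximations.** Mildenberger and Quellmalz [11] analyze DFS expansions, and Gilles [5] proves convergence rates for GE on functions. These are upper bounds on the error in one fixed coordinate system.

- **Rank and alignment.** Trefethen [17] discusses how low rank compression depends on alignment with the axes. Tran and Truong [16] bound the rank in charts that nearly follow the level sets of a function. They also show that oblique ridge functions generally have infinite rank, using a local form of a theorem of Levi-Civita [8]. We assume no special form for the function.

- **Rotated axes in the plane.** The planar analogue of our result on smooth functions is false. A radial Gaussian has rank one in every orthonormal frame, and the Weierstrass product $\sigma(x+y)\sigma(x-y)$ has finite rank in two frames. See Rochberg and Rubel [14] and Illarionov [6].

- **Functional equations on a triangle.** For perpendicular axes, the substitution $u=x^2$, $v=z^2$ turns our problem into
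$$\sum_{i=1}^{K}A_i(v)\,B_i\Big(\frac{u}{1-v}\Big)=\sum_{j=1}^{K'}C_j(u)\,D_j\Big(\frac{v}{1-u}\Big),\qquad u,v>0,\quad u+v<1. \tag{1.1}$$
With one term on each side, this equation underlies the Darroch–Ratcliff characterization of the Dirichlet distribution [4]. The fundamental equation of information [1, 10] is a special case with two terms. Theorem 4.4 shows that for continuous unknowns and any number of terms, the common value in (1.1) is an exponential polynomial in $\log u$, $\log v$, and $\log(1-u-v)$.

Section 2 describes the two coordinate grids. Section 3 shows that finite rank in both forces analyticity away from the shared circles. In Section 4 we examine those circles and the poles, and obtain the classification. Section 5 treats a typical axis and does not depend on Sections 3 and 4.

## 2. Longitude-latitude coordinates about two axes

Functions are complex-valued, "smooth" means $C^\infty$, and "analytic" means real-analytic. Primes refer to the second axis and never denote derivatives.

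### 2.1. The rank about an axis

Given a unit vector $a$, choose orthonormal coordinates with $a=(0,0,1)$. The DFS extension of $f$ is
$$\tilde f_a(\lambda,\theta)=f(\cos\lambda\sin\theta,\ \sin\lambda\sin\theta,\ \cos\theta),\qquad(\lambda,\theta)\in[-\pi,\pi]^2 .$$

**Definition 2.1.** The *rank of $f$ about $a$* is the least $K$, possibly infinite, for which $\tilde f_a$ is a sum of $K$ products $c_j(\theta)r_j(\lambda)$.

It depends only on $f$ and the axis $\pm a$. A polynomial of degree $N$ contains only the modes $e^{im\lambda}$ with $|m|\le N$, so its rank about any axis is at most $2N+1$.

Suppose that $f=\sum_{j=1}^Kc_j(\theta)r_j(\lambda)$ on a coordinate rectangle, with $K$ minimal. Then the $c_j$ are linearly independent, as are the $r_j$. Hence there are points $\lambda_1,\dots,\lambda_K$ for which $R=[r_j(\lambda_i)]_{i,j}$ is invertible. For any such points,
$$\big(c_1(\theta),\dots,c_K(\theta)\big)^T=R^{-1}\big(f(\lambda_1,\theta),\dots,f(\lambda_K,\theta)\big)^T. \tag{2.1}$$
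There is a corresponding formula for the $r_j$. In particular, these *factors* are continuous when $f$ is.

### 2.2. Shared circles and cells

Any two distinct axes can be represented by
$$a=(0,0,1),\qquad b=(\sin\gamma,0,\cos\gamma),\qquad 0<\gamma\le\pi/2 .$$
Let $(\lambda',\theta')$ be the longitude and polar angle of the point
$$(x',y,z')=(z\sin\gamma-x\cos\gamma,\ \ y,\ \ x\sin\gamma+z\cos\gamma).$$
These are coordinates about $b$. The map $(x,y,z)\mapsto(x',y,z')$ is a reflection that exchanges $a$ and $b$, so every statement below has a primed counterpart.

The *grid* of an axis consists of its circles of latitude and the great circles through its poles. A circle belonging to two different grids must be a great circle. The great circle with normal $\nu$ belongs to the grid of $a$ exactly when $\nu$ is parallel or perpendicular to $a$. The circles shared by our two grids therefore make up the zero set of
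$$\Pi=\begin{cases}y,&\gamma<\pi/2,\\ xyz,&\gamma=\pi/2.\end{cases}$$

**Definition 2.2.** A *cell* is a connected component of the set $\Pi\neq0$ on the sphere. It is an open hemisphere, with one *edge*, or an open octant, with three open arcs as its *edges*.

By symmetry it is enough to study the cell $\Omega=\{y>0\}$ if $\gamma<\pi/2$, and $\Omega=\{x,y,z>0\}$ if $\gamma=\pi/2$. In both coordinate systems $\Omega$ is the square $I\times I$, where $I=(0,\pi)$ or $I=(0,\pi/2)$, respectively.

Until Theorem 4.4, we assume that $f\not\equiv0$ is continuous on $\Omega$ and that
$$f=\sum_{j=1}^{K}c_j(\theta)r_j(\lambda)=\sum_{j=1}^{K'}c'_j(\theta')r'_j(\lambda')\quad\text{on }\Omega, \tag{2.2}$$
with $K$ and $K'$ minimal. Nothing is assumed at the boundary of $\Omega$.

## 3. Analyticity inside a cell

Away from the four poles, the orthonormal frames $(\partial_\theta,\partial_\lambda/\sin\theta)$ and $(\partial_{\theta'},\partial_{\lambda'}/\sin\theta')$ are related by an orthogonal matrix. Call a point *oblique* if this matrix has no zero entry. Oblique points exist, because on a small circle around $a$ the first frame makes a full turn while the second hardly moves. The entries are analytic, so the oblique points form a dense open set.

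The *local rank* at a point $p$, in either coordinate system, is the least rank of $f$ on a rectangle around $p$. In a minimal local representation, each family of factors is linearly independent on every interval around the corresponding coordinate of $p$.

We first pass from continuity to smoothness. The method, which integrates the equation and derives a quadratic inequality for the modulus of continuity, comes from Járai's regularity theory [7]. We give a direct proof of the case that we need.

**Lemma 3.1.** *The function $f$ is smooth near every oblique point $p\in\Omega$.*

*Proof.* Use the coordinates $u=\big(\theta-\theta(p),\,(\lambda-\lambda(p))\sin\theta(p)\big)$ and their primed counterparts $v$, and take minimal local representations in both. The Jacobian of $u\mapsto v$ at $0$ is orthogonal with no zero entry, so all its entries have modulus less than $1$. We can therefore choose $\kappa<1$, and then small $\eta,\rho>0$, so that:

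- both representations hold on $[-\rho,\rho]^2$;
- the cross $\{|u_1|\le\rho,\ |u_2|\le\eta\rho\}\cup\{|u_1|\le\eta\rho,\ |u_2|\le\rho\}$ is mapped into $[-\kappa\rho,\kappa\rho]^2$, and no entry of the Jacobian vanishes on it;
- the same is true with $u$ and $v$ exchanged.

By linear independence, there are smooth $\varphi_i$ supported in $(-\eta\rho,\eta\rho)$ with $\int r_j\varphi_i=\delta_{ij}$. Then $c_i(u_1)=\int f\,\varphi_i(u_2)\,du_2$. Insert the primed representation of $f$ here, and treat the other three families in the same way. Every factor is then, on $[-\rho,\rho]$, a finite sum of expressions
$$B(g,h)(t)=\int g(\alpha(t,s))\,h(\beta(t,s))\,\varphi(t,s)\,ds, \tag{3.1}$$
where $g$ and $h$ are again factors. The functions $\alpha,\beta,\varphi$ are smooth, and $\varphi$ has compact support in $s$. Moreover, $\alpha$ and $\beta$ take values in $[-\kappa\rho,\kappa\rho]$, and $\alpha_s$ and $\beta_s$ do not vanish.

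For smooth $g$ and $h$, write $\partial_t(g\circ\alpha)=(\alpha_t/\alpha_s)\,\partial_s(g\circ\alpha)$ and integrate by parts. This gives
$$\tfrac{d}{dt}B(g,h)=B_1(g,h)+B_2(g,h^{(1)}),$$
with $B_1$ and $B_2$ of the form (3.1). There is a symmetric formula in which only $g$ is differentiated. By approximation and induction,
$$B:\ C^i[-\kappa\rho,\kappa\rho]\times C^j[-\kappa\rho,\kappa\rho]\to C^{i+j}[-\rho,\rho]\quad\text{is bounded for all }i,j\ge0. \tag{3.2}$$

Let $\omega(\delta)$ be $\delta$ plus the largest modulus of continuity of a factor on $[-\rho,\rho]$. Averaging over intervals of small length $\delta$ splits each factor, on $[-\kappa\rho,\kappa\rho]$, as $g=g_0+g_1$ with
$$\|g_0\|_{C^0}\le\omega(\delta),\qquad\|g_1\|_{C^1}\le C\omega(\delta)/\delta .$$
By (3.2), the $C^{i+j}$ norm of $B(g_i,h_j)$ is at most $C\omega(\delta)^2\delta^{-i-j}$. Hence the second differences of every factor satisfy
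$$|\Delta_\tau^2g|\le C\omega(\delta)^2,\qquad|\tau|\le\delta, \tag{3.3}$$
wherever they are defined in $[-\rho,\rho]$.

Now use $2\Delta_\tau=\Delta_{2\tau}-\Delta_\tau^2$, stepping to the right or to the left so as to stay in the interval. We obtain
$$2\omega(\delta)\le\omega(2\delta)+C\omega(\delta)^2 .$$
Since $\omega(\delta)\to0$, this gives $\omega(\delta)\le\frac23\omega(2\delta)$ for small $\delta$. Thus $\omega(\delta)=O(\delta^{\xi})$ with $\xi=\log_2\frac32>\frac12$.

By (3.3), the difference quotients with steps $\tau$ and $2\tau$ differ by $O(\tau^{2\xi-1})$. They converge locally uniformly along $\tau=2^{-n}$, so every factor is $C^1$ on $(-\rho,\rho)$. Repeated use of (3.2) shows that the factors are smooth. ∎

Next we show that the two representations together give a closed system of differential equations for the factors.

**Lemma 3.2.** *The function $f$ is analytic on a dense open subset of $\Omega$.*

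*Proof.* In any nonempty open set of oblique points, choose $p$ to minimize the sum of the two local ranks. Neither rank is larger at nearby points, so both are constant near $p$. If they are zero, then $f=0$ near $p$.

Otherwise, take minimal local representations. Since the ranks are constant, each family of factors is linearly independent on every small interval near the corresponding coordinate of $p$. Smooth functions whose Wronskian vanishes on an interval are linearly dependent on some subinterval [2]. After moving $p$ slightly, we may therefore assume that all four Wronskians are nonzero at $p$.

Let $k$ be the larger local rank, and put $P=\partial_\theta^k\partial_\lambda^k$ and $P'=\partial_{\theta'}^k\partial_{\lambda'}^k$. Because $p$ is oblique, their principal symbols are coprime binary forms of degree $2k$. Their Sylvester matrix is invertible, so they generate all forms of degree at least $4k-1$, with coefficients analytic near $p$. Lowering the order one step at a time, we can write any analytic differential operator of order at most $5k-2$ as
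$$AP+A'P'+Q,$$
where the operators $A,A'$ have order at most $3k-2$, the operator $Q$ has order at most $4k-2$, and all coefficients are analytic.

Let $Y$ be the vector of all derivatives of order at most $4k-2$ of all the factors, regarded as a function on the sphere near $p$. We have $Pf=\sum_jc_j^{(k)}r_j^{(k)}$, and similarly for $P'f$. Consequently every derivative of $f$ of order at most $5k-2$ is a polynomial in $Y$ with analytic coefficients. This applies to
$$\partial_\theta^{4k-1}\partial_\lambda^if=\sum_jc_j^{(4k-1)}r_j^{(i)},\qquad 0\le i<k .$$
Inverting the Wronskian matrix of the $r_j$ expresses each $c_j^{(4k-1)}$ as a rational function of $Y$, with analytic coefficients and a nonzero denominator. The same holds for the other three families. Thus
$$\partial_\theta Y=G_1(\lambda,\theta,Y),\qquad\partial_\lambda Y=G_2(\lambda,\theta,Y)$$
with $G_1$ and $G_2$ analytic.

The first equation shows that $Y$ is analytic along the meridian through $p$. The second, with analytic dependence on initial data and parameters, shows that $Y$ is analytic near $p$. So is $f$. ∎

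Formula (2.1) now spreads analyticity along every grid line that is not shared.

**Lemma 3.3.** *All the factors in (2.2) are analytic on $I$.*

*Proof.* Let $S_c\subset I$ be the closed set where some $c_j$ fails to be analytic, and define $S_r,S_{c'},S_{r'}$ likewise. Choose intervals $J_1,\dots,J_K$ such that $R$ in (2.1) is invertible whenever $\lambda_i\in J_i$ for all $i$. Given an interval $I_0\subset I$, we apply Lemma 3.2 $K$ times to shrink $I_0$ and the $J_i$ until $f$ is analytic on every $J_i\times I_0$. By (2.1), the $c_j$ are analytic on the new $I_0$. So $S_c$ is nowhere dense, and the same is true of the other three sets.

Fix $\theta_0\in I$. The arc $\theta=\theta_0$ in $\Omega$ is not part of the grid of $b$, so $\theta'$ and $\lambda'$ are nonconstant analytic functions on it. The preimages of $S_{c'}$ and $S_{r'}$ are therefore nowhere dense in the arc. Choose the $\lambda_i\in J_i$ so that the points $(\lambda_i,\theta_0)$ avoid them. The primed representation shows that $f$ is analytic near these points, and (2.1) gives $\theta_0\notin S_c$. The other three sets are empty for the same reason. ∎

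In particular, each family of factors in (2.2) is linearly independent on every subinterval of $I$, and its Wronskian has isolated zeros.

## 4. The functions of finite rank about two axes

Let $\mathcal M$ be the set of functions $t^s\log^kt$ on $t>0$, where $0\le\operatorname{Re}s<1$ and $k\ge0$ is an integer. We say that $g$ has a *power-log expansion* at $t=0$ if, for some integer $N\ge0$ and all small $t>0$,
$$t^Ng(t)=\sum_{\mu\in\mathcal M}\mu(t)\,g_\mu(t), \tag{4.1}$$
where the sum is finite and each $g_\mu$ is analytic at $0$. At another endpoint, $t$ denotes the distance to that endpoint. The form of (4.1) is preserved if $t$ is multiplied by a positive analytic function.

The coefficients of an asymptotic expansion in the functions $t^\sigma\log^kt$, $\sigma\in\mathbb C$, are unique. The reason is that a nonzero finite sum $\sum\alpha_jt^{i\tau_j}$ with real $\tau_j$ does not tend to zero as $t\to0$. This gives the following fact.

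**(U)** *The sum in (4.1) determines the $g_\mu$. If the sum is smooth up to $t=0$, then $g_\mu=0$ for $\mu\ne1$.*

### 4.1. Behavior at a shared circle

Along a shared circle, one coordinate direction from each grid becomes tangent to the circle. The angle between these directions vanishes to exactly first order, and this produces a regular singular point.

**Lemma 4.1.** *Each $r_j$ has a power-log expansion at $\lambda=0$. If $\gamma=\pi/2$, then each $r_j$ and each $c_j$ also has one at $\pi/2$. The same holds for the primed factors.*

*Proof.* On the open arc from $a$ to $b$ we have $\lambda=\lambda'=0$ and $\theta,\theta'\in I$. Choose a point $q$ on this arc where the Wronskians of the $c_j$ and of the $c_j'$ are nonzero. With $X=\partial_\theta$ and $Y=\partial_{\theta'}$, the linear differential equations satisfied by these two families give
$$X^Kf=\sum_{i<K}\alpha_iX^if,\qquad Y^{K'}f=\sum_{j<K'}\beta_jY^jf \tag{4.2}$$
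in $\Omega$ near $q$. The coefficients are analytic in a full neighborhood of $q$. A direct calculation gives
$$X\lambda=0,\qquad Y\lambda=\frac{\sin\gamma\,\sin\lambda}{\sin\theta\,\sin\theta'} .$$
Hence $X$ and $Y$ form a basis, over the analytic functions near $q$, for the analytic vector fields tangent to $\lambda=0$. In particular, $[X,Y]$ and $\lambda\partial_\lambda$ are analytic combinations of $X$ and $Y$.

Let $V_n$ be the span, over the analytic functions near $q$, of the words of length at most $n$ in $X,Y$ applied to $f$. Modulo $V_{n-1}$, the letters of a word of length $n$ commute. By (4.2), a word containing at least $K$ letters $X$, or at least $K'$ letters $Y$, gives an element of $V_{n-1}$. By induction, every $V_n$ lies in the span of the entries of
$$F=(X^iY^jf)_{i<K,\ j<K'} .$$
It follows that $\lambda\partial_\lambda F=A(\lambda,\theta)F$ for a matrix $A$ that is analytic near $q$.

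By the classical theory of singularities of the first kind [3, Chap. 4], if $A(t)$ is analytic at $0$, then every component of every solution of $t\,dF/dt=A(t)F$ has a power-log expansion. So $f(\cdot,\theta)$ has one for each $\theta$ near $\theta(q)$. The $r_j$ are linear combinations of these slices, which proves the first claim.

If $\gamma=\pi/2$, consider the edge $x=0$, on which $\lambda=\theta'=\pi/2$. Choose $q$ on it where the Wronskians of the $c_j$ and of the $r'_j$ are nonzero. Take $X=\partial_\theta$ and $Y=\partial_{\lambda'}=z\partial_y-y\partial_z$. Then $Y\lambda=\cos\lambda\cot\theta$ has a simple zero on the edge, and the same argument applies. The tangent fields $(\lambda-\frac\pi2)\partial_\lambda$ and $(\theta'-\frac\pi2)\partial_{\theta'}$ yield the expansions of $r_j$ and $c'_j$ at $\pi/2$. Exchanging $a$ and $b$ gives the remaining ones. ∎

The function $\Pi$ has rank one in both coordinate systems and does not vanish on $\Omega$. **We now multiply $f$ by a power of $\Pi$ so that all the expansions in Lemma 4.1 hold with $N=0$.** This changes neither rank.

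### 4.2. Behavior at the poles

At the pole $a$ the primed coordinates are regular, so Lemma 4.1 describes $f$ there. All longitudes meet at $a$, and this local information therefore determines the form of the $r_j$ on the whole of $I$. When $\gamma<\pi/2$, the factors $\mu_1$ and $\mu_3$ below are understood to equal $1$.

**Lemma 4.2.** *Each $r_j$ is a finite sum of terms $\mu_1(\cos\lambda)\,\mu_2(\sin\lambda)\,T(\lambda)$, where $\mu_1,\mu_2\in\mathcal M$ and $T$ is a trigonometric polynomial. The same holds for each $r'_j$.*

*Proof.* Near $a$, the coordinate $\lambda'$ is $y$ times a positive analytic function. If $\gamma<\pi/2$, the $c'_j$ are analytic at $\theta'(a)=\gamma$. If $\gamma=\pi/2$, then $\pi/2-\theta'=\arcsin x$. In both cases the primed representation gives a finite sum
$$f=\sum\mu_1(x)\,\mu_2(y)\,g_{\mu_1\mu_2}(x,y)$$
in $\Omega$ near $a$, with each $g_{\mu_1\mu_2}$ analytic at the origin.

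Put $x=\varrho\cos\lambda$ and $y=\varrho\sin\lambda$, where $\varrho=\sin\theta$, and expand the $g_{\mu_1\mu_2}$ in homogeneous polynomials. For small $\varrho$ and all $\lambda\in I$, this gives a convergent expansion
$$f=\sum_{\sigma,k}\varrho^\sigma(\log\varrho)^k\,R_{\sigma,k}(\lambda).$$
Only finitely many terms contribute to each $R_{\sigma,k}$, so it has the form stated in the lemma.

Let $\phi$ be a finite linear combination of point evaluations in $\lambda$. The $c_j$ are independent on every interval, so $\phi$ annihilates all the $r_j$ if and only if it annihilates $f(\cdot,\theta)$ for all small $\theta$. By uniqueness of the expansion, this happens if and only if $\phi$ annihilates all the $R_{\sigma,k}$.

A finite-dimensional space of functions is the common kernel of the functionals $\phi$ that annihilate it. Hence the $R_{\sigma,k}$ lie in the span of the $r_j$. Their span is then also finite-dimensional, and the two spans coincide. ∎

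Call a function *trigonometric in $\lambda$* if it is a finite sum $\sum h_m(\theta)e^{im\lambda}$ with smooth $h_m$. The last ingredient follows from the usual raising and lowering operators for angular momentum.

**Lemma 4.3.** *If a function $g$ is trigonometric in both $\lambda$ and $\lambda'$ near a point other than $\pm a,\pm b$, then it is a polynomial near that point.*

*Proof.* Let $w=x+iy$ and $L_\pm=z(\partial_x\pm i\partial_y)-(x\pm iy)\partial_z$. These fields are tangent to the sphere, and
$$\partial_{\lambda'}=-\cos\gamma\,\partial_\lambda+\frac{\sin\gamma}{2i}\,(L_+-L_-).$$
A term $h(\theta)e^{im\lambda}$, which we say has order $m$, can be written as $w^mq(z)$. We have
$$L_+\big(w^mq(z)\big)=-w^{m+1}q^{(1)}(z).$$
Thus $L_+$ raises the order by one, and its complex conjugate $L_-$ lowers it by one.

Write $g=\sum_{|m|\le M}g_m$, with $g_m$ of order $m$. Since $g$ is trigonometric in $\lambda'$, we have $P(\partial_{\lambda'})g=0$ for a monic polynomial $P$ of some degree $d\geq 1$. The component of order $M+d$ of this equation says that $L_+^dg_M=0$. So $g_M=w^Mq(z)$ with $q^{(d)}=0$, and $g_M$ is a polynomial. In the same way $g_{-M}$ is a polynomial.

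If $M=0$ we are done. Otherwise, subtract $g_M+g_{-M}$. Polynomials are trigonometric in $\lambda'$, so the lemma follows by induction on $M$. ∎

### 4.3. The classification

**Theorem 4.4.** *A continuous function on a cell has finite rank in both coordinate systems if and only if it is a finite linear combination of functions of the form*
$$p(x,y,z)\,|y|^s\log^k|y|\qquad\text{if }\gamma<\pi/2, \tag{4.3}$$
$$|x|^{s_1}|y|^{s_2}|z|^{s_3}\log^{k_1}|x|\,\log^{k_2}|y|\,\log^{k_3}|z|\qquad\text{if }\gamma=\pi/2. \tag{4.4}$$
*Here $p$ is a polynomial, $s$ and the $s_i$ are complex numbers, and $k$ and the $k_i$ are nonnegative integers. A continuous function on the sphere has finite rank about both $a$ and $b$ if and only if it has this form on each cell.*

*Proof.* Each linear factor of $\Pi$ has rank one in both coordinate systems. Its powers have rank one and its logarithm has rank at most two. So (4.3) and (4.4) have finite rank in both systems.

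Finitely many horizontal and vertical lines cut $[-\pi,\pi]^2$ into rectangles that each parametrize a cell. The values on one such line contribute at most one to the rank. Hence the statement for the sphere follows from the statement for a cell.

It remains to prove necessity on $\Omega$. The stated forms are preserved by division by $\Pi$, so we may use the normalization made after Lemma 4.1. Substitute $\cos\lambda=x/\sin\theta$ and $\sin\lambda=y/\sin\theta$ into the factors $\mu_1,\mu_2$ of Lemma 4.2. This gives
$$f=\sum\mu_1(x)\,\mu_2(y)\,F_{\mu_1\mu_2}\quad\text{on }\Omega. \tag{4.5}$$
Each $F_{\mu_1\mu_2}$ is trigonometric in $\lambda$. Its coefficients are sums of the $c_j(\theta)$ multiplied by functions analytic on $(0,\pi)$. There is a similar primed formula.

*Case 1: $\gamma<\pi/2$.* We have
$$f=\sum\mu_2(y)F_{\mu_2}=\sum\mu_2(y)F'_{\mu_2},$$
where $F_{\mu_2}$ and $F'_{\mu_2}$ are analytic across the open arc from $a$ to $b$. By (U), they are equal near a point of this arc. By Lemma 4.3, they are polynomials there. Thus $f$ has the required form on an open subset of $\Omega$, and hence on all of $\Omega$ by Lemma 3.3.

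*Case 2: $\gamma=\pi/2$.* Now $x'=z$ and $z'=x$, and the primed formula reads $f=\sum\mu_3(z)\mu_2(y)F'_{\mu_3\mu_2}$. In both formulas, the coefficient of $\mu_2(y)$ is analytic on the connected region $\{x>0,\ z>0\}$, which extends across the edge $y=0$. By (U) and analytic continuation, for each $\mu_2$,
$$\sum_{\mu_1}\mu_1(x)F_{\mu_1\mu_2}=\sum_{\mu_3}\mu_3(z)F'_{\mu_3\mu_2}\qquad(x>0,\ z>0). \tag{4.6}$$

We examine (4.6) near the corner $(0,1,0)$, where $x$ and $z$ are local coordinates. The expansions of $c_j$ and $c'_j$ at $\pi/2$ give
$$F_{\mu_1\mu_2}=\sum_{\mu_3}\mu_3(z)\,G_{\mu_1\mu_2\mu_3},\qquad F'_{\mu_3\mu_2}=\sum_{\mu_1}\mu_1(x)\,G'_{\mu_1\mu_2\mu_3}.$$
The functions $G$ and $G'$ are analytic near the corner, and they are trigonometric in $\lambda$ and $\lambda'$, respectively.

Applying (U) to (4.6), first in $x$ and then in $z$, shows that $G_{\mu_1\mu_2\mu_3}=G'_{\mu_1\mu_2\mu_3}$. By Lemma 4.3, these functions are polynomials near the corner. Then (4.5) is a combination of the functions (4.4) on an open subset of $\Omega$, and hence on all of $\Omega$. ∎

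For example, the entropy $-x^2\log x^2-y^2\log y^2-z^2\log z^2$ has rank two about each coordinate axis. Equating two of these representations gives the fundamental equation of information.

### 4.4. Smooth functions and more than two axes

Every function in Theorem 4.4 that is not a polynomial turns out to be singular along a whole edge. Either smoothness or a suitable third axis rules this out.

**Corollary 4.5.**

(i) *A smooth function on the sphere that has finite rank about two distinct axes is a polynomial.*

(ii) *Let $\mathcal A$ be a set of at least two axes. There is a continuous nonpolynomial function of finite rank about every axis in $\mathcal A$ if and only if there is a unit vector $\nu$ such that each axis in $\mathcal A$ is parallel or perpendicular to $\nu$.*

*Proof.* Let $f$ be continuous on the sphere and of finite rank about $a$ and $b$. We claim that if $f$ is smooth near at least one point of each edge of each cell, then $f$ is a polynomial. This contains (i).

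By Theorem 4.4, for some $N\ge0$ we have
$$\Pi^Nf=\sum\mu_1(x)\mu_2(y)\mu_3(z)\,p_{\mu_1\mu_2\mu_3}\quad\text{on }\Omega,$$
where the $p_{\mu_1\mu_2\mu_3}$ are polynomials. Apply (U) at a smooth point of the edge $y=0$. The total coefficient of each $\mu_2\ne1$ vanishes near that point, and hence on $\Omega$, so these terms can be dropped. After doing the same at any other edges, we find that $\Pi^Nf$ is a polynomial $p$ on $\Omega$.

If $N\ge1$, then $p$ vanishes on each edge because $f$ is bounded. It therefore vanishes on each shared circle, and so it is divisible by $\Pi$ as a polynomial on the sphere. Repeating this, we see that $f$ is a polynomial on $\Omega$, and likewise on every cell. The polynomials on adjacent cells have the same Taylor series at a smooth point of their common edge, so they agree. This proves the claim.

For (ii), if $\nu$ exists, then $|\nu\cdot(x,y,z)|$ has rank one about every axis in $\mathcal A$. Suppose that no such $\nu$ exists, and let $f$ be continuous and of finite rank about every axis in $\mathcal A$. Fix distinct $a,b\in\mathcal A$. Each circle $C$ that they share is absent from the grid of some $c\in\mathcal A$. Then $C$ meets the circles shared by $a$ and $c$ in finitely many points. By Theorem 4.4 applied to $a$ and $c$, the function $f$ is analytic near all other points of $C$. The claim shows that $f$ is a polynomial. ∎

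Thus three axes suffice for continuous functions, provided that they are not coplanar and none is perpendicular to both of the others. No finite order of differentiability suffices in (i), since $|y|^{2k+1}$ is of class $C^{2k}$ and has rank one about every axis in the plane $y=0$.

## 5. The rank about a typical axis

The ranks about two axes do not bound the degree of a polynomial, as $y^N$ shows. The rank about a typical axis does, and the bound is stable enough to apply to singular values.

In this section all $L^2$ norms use probability measures, and $da$ is normalized area on the sphere. Let $\sigma_1(a)\ge\sigma_2(a)\ge\cdots$ be the singular values of the integral operator with kernel $\tilde f_a$. Every approximant of rank $K$, including one produced by GE, has uniform error at least $\sigma_{K+1}(a)$. Let $f_\ell$ be the spherical harmonic component of $f$ of degree $\ell$, and put
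$$E_n=\Big(\sum_{\ell\ge n}\|f_\ell\|_2^2\Big)^{1/2}.$$
The degree of a polynomial on the sphere is the largest $\ell$ with $f_\ell\neq0$.

### 5.1. Band-limited functions

The classical pole conditions [13] say that the coefficient of $e^{im\lambda}$ vanishes to order at least $|m|$ at the pole. If the order is exactly $m$ for $m=0,\dots,N$, then these coefficients are linearly independent. The next theorem makes this observation quantitative. Up to constants, the leading Taylor coefficients $t_m$ in its proof are the iterated spin-raising derivatives of Newman and Penrose [12].

**Theorem 5.1.** *Let $f$ be a polynomial of degree $N\ge1$ on the sphere. For $0\le k\le n\le N$,*
$$\int\log^+\frac{E_n}{\sigma_{k+1}(a)}\,da\ \le\ 8N\,\frac{n+1}{n-k+1}. \tag{5.1}$$
*In particular, $f$ has rank at least $N+1$ about almost every axis.*

*Proof.* Write $\tilde f_a=\sum_{|m|\le N}h_m(\theta)e^{im\lambda}$. Each $h_m$ is a trigonometric polynomial of degree at most $N$. For $m\ge0$ we have $h_m(\theta)=t_m\theta^m+O(\theta^{m+1})$. Rotating the frame about $a$ multiplies $t_m$ by a phase, so $|t_m|$ is a function of $a$.

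We first show that $|t_m|$ is rarely small. The normalized spherical harmonic of degree $\ell$ and order $m\ge0$ is
$$Y_\ell^m=\sqrt{(2\ell+1)\frac{(\ell+m)!}{(\ell-m)!}}\ \frac{\theta^me^{im\lambda}}{2^m\,m!}+O(\theta^{m+1}).$$
Average over all rotations of the frame. By Schur orthogonality, the coefficients of $Y_\ell^m$ in $f$ are orthogonal for different $\ell$ and have mean square $\|f_\ell\|_2^2/(2\ell+1)$. Hence, for $m\le N$,
$$\int|t_m|^2\,da=\sum_{\ell\ge m}\frac{(\ell+m)!}{(\ell-m)!\,4^m\,m!^2}\,\|f_\ell\|_2^2\ \ge\ 4^{-m}\binom{2m}{m}E_m^2\ \ge\ \frac{E_m^2}{2N+1}. \tag{5.2}$$

Now use the frames obtained by rotating through $\vartheta$ about the $y$-axis and then through $\varphi$ about the $z$-axis. Then $t_m$ is a trigonometric polynomial of degree at most $N$ in each of $\varphi$ and $\vartheta$. Mahler's inequality [9] states that, for a polynomial of degrees $d_1,d_2$ in two variables, the sum of the moduli of its coefficients is at most $2^{d_1+d_2}$ times the geometric mean of its modulus on the torus. So the nonnegative function $\log(\max|t_m|/|t_m|)$ has mean at most $4N\log2$ on the torus.

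The measure $da$ corresponds to the density $\frac\pi2|\sin\vartheta|\le\frac\pi2$ on the torus. Together with (5.2), this gives
$$\int\log\frac{E_m}{|t_m|}\,da\le2\pi N\log2+\tfrac12\log(2N+1). \tag{5.3}$$

Next, let $H:\mathbb C^{n+1}\to L^2[-\pi,\pi]$ have columns $h_0,\dots,h_n$ and singular values $s_1\ge\dots\ge s_{n+1}$. It is a restriction of the integral operator, so $s_j\le\sigma_j(a)$. The columns $h_m,\dots,h_n$ depend only on $\sum_{\ell\ge m}f_\ell$. A polynomial $p$ of degree at most $N$ on the sphere satisfies $\|p\|_\infty\le(N+1)\|p\|_2$. Therefore
$$s_{m+1}\le\Big(\sum_{j=m}^n\|h_j\|_2^2\Big)^{1/2}\le\Big\|\sum_{\ell\ge m}f_\ell\Big\|_\infty\le(N+1)E_m .$$
Thus the quantities $D_m=\log\big((N+1)E_m/s_{m+1}\big)$ are nonnegative.

Let $T$ map a trigonometric polynomial $h$ of degree at most $N$ to $(h^{(j)}(0)/j!)_{j=0}^n$. Since $|h^{(j)}(0)|\le N^j\sqrt{2N+1}\,\|h\|_2$, we have $\|T\|\le e^N\sqrt{2N+1}$. The matrix $TH$ is triangular with diagonal $t_0,\dots,t_n$, so
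$$|t_0\cdots t_n|\le\|T\|^{n+1}s_1\cdots s_{n+1}.$$
Combining this with (5.3), and using $(N+1)(2N+1)\le6^N$, we obtain
$$\sum_{m=0}^n\int D_m\,da\le(n+1)\,N\,(\log6+1+2\pi\log2)\le8N(n+1).$$

For $k\le m\le n$ we have $E_m\ge E_n$ and $s_{m+1}\le\sigma_{k+1}(a)$. So each of these $n-k+1$ quantities $D_m$ is at least $\log^+(E_n/\sigma_{k+1}(a))$, which proves (5.1). Taking $k=n=N$ shows that $\sigma_{N+1}(a)>0$ almost everywhere. ∎

The bound $N+1$ is attained by every polynomial of degree $N$ that is rotationally symmetric about some axis. For any $a$, such a polynomial is even in $\lambda$ after a shift of longitude. It therefore contains only the modes $\cos m\lambda$ with $0\le m\le N$.

### 5.2. Entire functions

Call $f$ *entire* if $E_n^{1/n}\to0$. This includes the restriction of any entire function on $\mathbb C^3$, such as the test functions $\cos(xz-\sin y)$ and $\sin(50xyz)$ of [15]. The *numerical rank* $K_a(\varepsilon)$ is the number of singular values $\sigma_j(a)$ that exceed $\varepsilon$. The *numerical degree* $n(\varepsilon)$ is the largest $n$ with $E_n>\varepsilon$.

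**Theorem 5.2.** *Let $f$ be entire and not a polynomial, and let $0<\eta<1$. For all sufficiently small $\varepsilon$,*
$$K_a(\varepsilon^{1-\eta})\le2n(\varepsilon)+1\qquad\text{for every }a .$$
*Moreover,*
$$K_a(\varepsilon^{1+\eta})\ge(1-\eta)\,n(\varepsilon)$$
*for all $a$ outside a set whose area tends to zero as $\varepsilon\to0$.*

*Proof.* Write $n=n(\varepsilon)$, which tends to infinity as $\varepsilon\to0$. Put
$$e_N=\Big\|f-\sum_{\ell\le N}f_\ell\Big\|_\infty\le\sum_{\ell>N}\sqrt{2\ell+1}\,E_\ell .$$
Then $e_N^{1/N}\to0$. Since $E_\ell\le\varepsilon$ for $\ell>n$, for small $\varepsilon$ we have
$$e_n\le\varepsilon^{1-\eta}\sum_{\ell>n}\sqrt{2\ell+1}\,E_\ell^{\eta}\le\varepsilon^{1-\eta}.$$
The truncation at degree $n$ has rank at most $2n+1$, which gives the upper bound.

For the lower bound, let $L=\log(1/E_n)$, so that $n=o(L)$. Let $N$ be the least integer with $N\ge n$ and $e_N\le E_n^3$. Either $N=n$ or $\log(1/e_{N-1})<3L$, and in both cases $N=o(L)$.

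Let $p=\sum_{\ell\le N}f_\ell$. For small $\varepsilon$, the part of $p$ of degree at least $n$ has norm at least $E_n-e_N\ge E_n/2$. In particular, $n\le\deg p\le N$. Apply (5.1) to $p$ with $k=\lfloor(1-\eta)n\rfloor$. The right side is at most $8N/\eta$. By Markov's inequality, the $(k+1)$st singular value of $\tilde p_a$ is at least $\frac12E_n^{1+\eta/2}$ outside a set of normalized area at most $16N/(\eta^2L)$. This area tends to zero.

Outside that set, and for small $\varepsilon$,
$$\sigma_{k+1}(a)\ge\tfrac12E_n^{1+\eta/2}-E_n^3>E_n^{1+\eta}>\varepsilon^{1+\eta}.$$
Hence $K_a(\varepsilon^{1+\eta})\ge k+1>(1-\eta)n$. ∎

Theorem 5.2 concerns a fixed function as $\varepsilon\to0$. Estimate (5.1) loses a factor that is exponential in the degree, so it does not rule out substantial compression at a fixed tolerance such as machine precision.

## Conclusions

For a smooth function that is not band-limited, finite rank can occur about only one axis. For continuous functions the exceptions are explicit, and they are built from powers and logarithms attached to the circles that the grids share. About a typical axis, the rank of a polynomial is comparable to its degree, and the same holds asymptotically for the numerical rank of an entire function. We have not determined how large the degree of a polynomial can be, given its ranks about three fixed axes in general position.
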